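# CONVEX NEIGHBORHOODS OF THE CENTRAL PATH FOR SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for semidefinite optimization measure the distance to a $\mu$-center through the vector $v$ of eigenvalues of the Nesterov–Todd scaled matrix $V$. In this paper, we determine all lower semicontinuous measures of this kind that, for fixed $\mu$, are convex on the strictly feasible set of every problem of a given order $n\ge2$. They are the symmetric suprema of functions $\gamma\|v\|^2-2w^Tv+\eta$ with $w\ge0$, the basic example being $\|I-V\|_F^2$. It follows that a $C^2$ kernel function yields such a measure if and only if it is a positive multiple of $t^2$ plus a convex nonincreasing function. We also prove that the classical neighborhood $\|I-V^2\|_F\le\beta$ is convex for every problem of order $n\ge3$ if and only if $\beta\le\sqrt{8/11}$. Finally, we find the smallest neighborhood that is convex for every problem and contains two consecutive centers.

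**Mathematics Subject Classification.** 90C51, 90C22.

**Keywords.** Semidefinite optimization, interior-point method, kernel function, proximity measure, convexity.

## 1. Introduction

A semidefinite optimization (SDO) problem of order $n$ and its dual are given by

$$
\text{(P)}\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},
$$

$$
\text{(D)}\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},
$$

where $C$ and the linearly independent $A_i$ are symmetric $n\times n$ matrices and $M\bullet N:=\mathrm{Tr}(MN)$. Primal-dual interior-point methods (IPMs) keep the pair $(X,S)$ near the $\mu$-center, at which $XS=\mu I$. Nearness is usually expressed through the Nesterov–Todd (NT) scaled matrix $V$, which equals $I$ exactly at the center.

Many proximity measures are in use. Mizuno *et al.* [9], for linear optimization (LO), and Monteiro [10], for SDO, worked with the Frobenius neighborhood, which is defined by $\|I-V^2\|_F$. Zhang *et al.* [19] used the same quantity in an infeasible IPM, while Mansouri and Roos [8] used $\|V^{-1}-V\|_F$. Peng *et al.* [13] and Bai *et al.* [1] built whole families of measures from kernel functions, and estimated them along the search direction by convex majorants. Pirhaji *et al.* [14], following Liu and Sun [7], took the kernel function $\phi(t)=\frac12(t-1)^2$ and the measure $\delta(V)=\|I-V\|_F$, whose LO version was used by Darvay [3].

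The last choice has a feature that is not exploited in [14]. We have

$$
\mu\,\delta(V)^2=X\bullet S-2\sqrt\mu\,\mathrm{Tr}\,(X^{1/2}SX^{1/2})^{1/2}+n\mu. \tag{1.1}
$$

The first term is the duality gap, which is affine on the feasible set. The trace in the second term is the fidelity of quantum information theory, which is jointly concave. Hence $\delta(V)^2$ is a convex function of the feasible pair $(X,S)$. Convexity means that averaging trial points never leaves a neighborhood, and that the best combination of several search directions solves a convex problem.

Motivated by (1.1), we ask which proximity measures and neighborhoods are convex for every problem. For fixed $\mu$ and $n\ge2$, we obtain the following answers.

- A lower semicontinuous symmetric function of the eigenvalues $v$ of $V$ has this property if and only if it is a supremum of functions $\gamma\|v\|^2-2w^Tv+\eta$ with $w\ge0$. It suffices to test LO problems with one equality constraint (Theorem 3.3).
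- A $C^2$ kernel function $\psi$ has it if and only if $\inf\psi''\ge\sup\psi'(t)/t$. Up to normalization, the kernel function of [14] is the smallest one that does (Theorem 4.1).
- For $n\ge3$, the Frobenius neighborhood has it if and only if its radius is at most $\sqrt{8/11}\approx0.853$ (Theorem 4.3).
- If such a neighborhood contains the centers before and after an update $\mu\leftarrow(1-\theta)\mu$, then it admits points with $\lambda_{\max}(XS)/\lambda_{\min}(XS)\ge1+n\theta^2/16$. We compute the sharp bound (Theorem 4.4).

Several sufficient conditions for convexity are known. The logarithmic barrier measure is convex, see Nesterov and Todd [12]. For LO, Nesterov [11] based his parabolic target space on the convexity of the constraints $x_is_i\ge v_i^2$ and the linearity of the gap. Uhlmann [16] proved the joint concavity of the partial fidelities, and Hiai [5] that of many related trace functions. Our sufficiency proof rests on Uhlmann's result. To our knowledge, the converse, the transfer from LO to SDO and the sharp constants are new. The transfer is analogous to Davis' theorem [4] on spectral functions of one matrix, and the lifting in its proof imitates Ball's polyconvexity [2].

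Section 2 collects definitions and two lemmas. Section 3 proves the characterization, and Section 4 applies it to the measures mentioned above. Section 5 contains some closing remarks.

We use the following notation. The nonnegative and positive orthants are $\mathbb R^n_+$ and $\mathbb R^n_{++}$, the all-one vector is $e$, and the unit vectors are $e_i$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Products, quotients, roots and inequalities of vectors are taken componentwise. A function or set is *symmetric* if it is invariant under permutations of the coordinates. Throughout, $n\ge2$.

## 2. Preliminaries

In this section, we fix the terminology and state two facts that are needed later.

Let $\mathcal F^0$ be the set of pairs $(X,S)$ of positive definite matrices that are feasible for (P) and (D), with some $y$. For such a pair, put

$$
P:=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2},\qquad D:=P^{1/2},\qquad V:=\tfrac1{\sqrt\mu}D^{-1}XD^{-1}=\tfrac1{\sqrt\mu}DSD .
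$$

The *scaled vector* $v=v(X,S)$ lists the eigenvalues of $V$. These are the square roots of the eigenvalues of $XS/\mu$. Dividing $b$ and $C$ by $\sqrt\mu$, we assume from now on that $\mu=1$. Then

$$
\|v\|^2=X\bullet S=C\bullet X-b^Ty, \tag{2.1}
$$

so $\|v\|^2$ is affine on $\mathcal F^0$. For an LO problem, $\mathcal F^0$ consists of the positive feasible pairs $(x,s)$, and $v=\sqrt{xs}$. The perturbed problems $(P_\nu)$ and $(D_\nu)$ of [14] form an SDO pair for each fixed $\nu$, so our results apply to them as well.

**Definition 2.1.** A *proximity measure* is a symmetric lower semicontinuous function $\Psi:\mathbb R^n_{++}\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It is *universally convex* if $\Psi(v(X,S))$ is convex on $\mathcal F^0$ for every SDO problem of order $n$.

**Definition 2.2.** A *shape* is a nonempty symmetric set $\Omega$ that is closed in $\mathbb R^n_{++}$. It is *universally convex* if the neighborhood $\{(X,S)\in\mathcal F^0: v(X,S)\in\Omega\}$ is convex for every SDO problem of order $n$.

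A shape is universally convex exactly when its indicator function, equal to $0$ on $\Omega$ and to $+\infty$ elsewhere, is.

**Definition 2.3.** A *kernel function* is a $C^2$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$. Its proximity measure is $\Psi(v):=\sum_i\psi(v_i)$.

As in [14], no barrier property is required. The next lemma is due to Uhlmann [16], and we include a short proof.

**Lemma 2.4.** *The sum $F_k(X,S)$ of the $k$ smallest entries of $v(X,S)$ is jointly concave in $X\succ0$ and $S\succ0$.*

*Proof.* It suffices to show that $F_k$ is a minimum of linear functions, namely

$$
F_k(X,S)=\min\big\{\tfrac12\mathrm{Tr}(U^TXU+W^TSW):\ U,W\in\mathbb R^{n\times k},\ U^TW=I\big\}.
$$

Replacing $U$ by $DU$ and $W$ by $D^{-1}W$, we may assume that $X=S=V$. Put $M:=(U+W)/2$ and $N:=(U-W)/2$. The objective equals $\mathrm{Tr}(M^TVM)+\mathrm{Tr}(N^TVN)$, and $M^TM=I+N^TN\succeq I$. Write $M=Q(M^TM)^{1/2}$ with $Q^TQ=I$. By Ky Fan's inequality,

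$$
\mathrm{Tr}(M^TVM)=\mathrm{Tr}(Q^TVQ\,M^TM)\ge\mathrm{Tr}(Q^TVQ)\ge F_k .
$$

The value $F_k$ is attained when $U=W$ consists of orthonormal eigenvectors for the $k$ smallest eigenvalues of $V$. □

**Lemma 2.5.** *Let $x,s\in\mathbb R^n_{++}$ and $\Delta x^T\Delta s=0$. Then there is an LO problem with one equality constraint for which $\mathcal F^0$ contains every positive point of the line $(x,s)+\alpha(\Delta x,\Delta s)$, $\alpha\in\mathbb R$.*

*Proof.* Since $n\ge2$, there is a vector $h\neq0$ orthogonal to $\Delta x$ such that $\Delta s$ is a multiple of $h$. The problem $\min\{s^T\xi: h^T\xi=h^Tx,\ \xi\ge0\}$ has the dual slacks $s-yh$, and so it has the required property. □

## 3. Characterization of convex proximity measures

In this section, we first study the scaled vectors that occur between two feasible pairs, and then we derive the characterization.

### 3.1. Mixing of scaled vectors

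**Lemma 3.1.** *Let $a,a'\in\mathbb R^n_{++}$ and $0<\alpha<1$. Suppose that*

$$
v\ge\bar a:=(1-\alpha)a+\alpha a',\qquad \|v\|^2=(1-\alpha)\|a\|^2+\alpha\|a'\|^2 .
$$

*Then some LO problem with one equality constraint has strictly feasible pairs $(x,s)$ and $(x',s')$ with scaled vectors $a$ and $a'$ such that $(1-\alpha)(x,s)+\alpha(x',s')$ has scaled vector $v$.*

*Proof.* Define $z_i:=(v_i^2-\bar a_i^2)/(\alpha(1-\alpha))\ge0$. The condition on $\|v\|$ gives $\sum_iz_i=\|a-a'\|^2$. Choose $h_i\ge1$ with

$$
a_ia_i'\,(h_i+h_i^{-1}-2)=z_i,
$$

and put $x=s=a$, $x'=a'h$ and $s'=a'/h$. The two scaled vectors are $a$ and $a'$. Moreover,

$$
(x'-x)^T(s'-s)=\|a-a'\|^2-\sum_iz_i=0,
$$

so Lemma 2.5 supplies the problem. Finally,

$$
\big((1-\alpha)x_i+\alpha x_i'\big)\big((1-\alpha)s_i+\alpha s_i'\big)=\bar a_i^2+\alpha(1-\alpha)z_i=v_i^2 .
$$

This completes the proof. □

More than two pairs built in this way need not be feasible for a common problem. The following lemma shows that they can nevertheless be merged two at a time.

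**Lemma 3.2.** *Let $\Psi$ be a proximity measure that is convex on $\mathcal F^0$ for every LO problem with one equality constraint. Let $a^1,\dots,a^k\in\mathbb R^n_{++}$, and let $\alpha_j>0$ with $\sum_j\alpha_j=1$. If*

$$
v\ge\sum_j\alpha_ja^j\qquad\text{and}\qquad\|v\|^2=\sum_j\alpha_j\|a^j\|^2, \tag{3.1}
$$

*then $\Psi(v)\le\sum_j\alpha_j\Psi(a^j)$.*

*Proof.* We use induction on $k$. For $k=1$ we have $v=a^1$, and the case $k=2$ follows from Lemma 3.1. For $k\ge3$, put $\sigma:=\alpha_1+\alpha_2$ and

$$
a^-:=\frac{\alpha_1a^1+\alpha_2a^2}{\sigma},\qquad a^+:=\frac1\sigma\Big(v-\sum_{j\ge3}\alpha_ja^j\Big),\qquad g:=\frac{\alpha_1\|a^1\|^2+\alpha_2\|a^2\|^2}{\sigma}.
$$

Then $a^-\le a^+$. The convexity of the squared norm gives $\|a^-\|^2\le g$ and

$$
\|v\|^2\le\sigma\|a^+\|^2+\sum_{j\ge3}\alpha_j\|a^j\|^2 .
$$

By (3.1), the latter inequality means that $g\le\|a^+\|^2$. Hence some point $a$ of the segment $[a^-,a^+]$ has $\|a\|^2=g$.

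Since $a\ge a^-$, the case $k=2$ yields $\sigma\Psi(a)\le\alpha_1\Psi(a^1)+\alpha_2\Psi(a^2)$. Since $a\le a^+$, the vector $v$ satisfies (3.1) for the $k-1$ points $a,a^3,\dots,a^k$ with the weights $\sigma,\alpha_3,\dots,\alpha_k$. The induction hypothesis now gives the result. □

### 3.2. The characterization

We are ready to state the main result of the paper.

**Theorem 3.3.** *For a proximity measure $\Psi$ on $\mathbb R^n_{++}$, $n\ge2$, the following statements are equivalent.*

*(a) $\Psi$ is universally convex.*

*(b) $\Psi$ is convex on $\mathcal F^0$ for every LO problem with $n$ variables and one equality constraint.*

*(c) $\Psi$ is the pointwise supremum of a family of functions*

$$
\gamma\|v\|^2-2w^Tv+\eta,\qquad \gamma,\eta\in\mathbb R,\quad w\in\mathbb R^n_+ . \tag{3.2}
$$

*Proof.* (a) ⇒ (b). The strictly feasible pairs of an LO problem are the diagonal strictly feasible pairs of the SDO problem with the corresponding diagonal data.

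(b) ⇒ (c). For $(z,g)\in\mathbb R^n\times\mathbb R$, define

$$
H(z,g):=\inf\Big\{\sum_j\alpha_j\Psi(a^j):\ \sum_j\alpha_ja^j\le z,\ \ \sum_j\alpha_j\|a^j\|^2=g\Big\},
$$

where the infimum runs over finite convex combinations of points $a^j\in\mathbb R^n_{++}$. The function $H$, with values in $[-\infty,+\infty]$, is convex and nonincreasing in $z$. Let $\bar H$ be its lower semicontinuous hull. We claim that

$$
\bar H(u,\|u\|^2)=\Psi(u),\qquad u\in\mathbb R^n_{++}. \tag{3.3}
$$

The inequality $\le$ follows by taking the single point $u$. For the converse, let $(z^k,g_k)\to(u,\|u\|^2)$ and $H(z^k,g_k)<h$ for some real $h$. For each $k$, choose an admissible combination of value less than $h$. Its mean $\bar a^k$ satisfies $0<\bar a^k\le z^k$ and $\|\bar a^k\|^2\le g_k$. We define $u^k$ as follows.

- If $\|z^k\|^2<g_k$, let $u^k:=\sqrt{g_k}\,z^k/\|z^k\|$.
- Otherwise, let $u^k$ be a point of $[\bar a^k,z^k]$ with $\|u^k\|^2=g_k$. Then $0<u^k\le z^k$, so $\|z^k-u^k\|^2\le\|z^k\|^2-g_k$.

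In both cases $u^k\ge\bar a^k$ and $\|u^k\|^2=g_k$, and the sequence $u^k$ tends to $u$. Lemma 3.2 gives $\Psi(u^k)<h$, and lower semicontinuity gives $\Psi(u)\le h$. This proves (3.3).

By (3.3), the lower semicontinuous convex function $\bar H$ has a finite value. Such a function never equals $-\infty$ and is the supremum of its affine minorants ([15], Cor. 7.2.1 and Thm. 12.1). Let $\gamma g-2w^Tz+\eta$ be one of them, and take $u$ with $\Psi(u)$ finite. Since $H(u+te_i,\|u\|^2)\le\Psi(u)$ for all $t\ge0$, we must have $w_i\ge0$. Together with (3.3), this is (c).

(c) ⇒ (a). As $\Psi$ is symmetric, we may replace each function (3.2) by its maximum over all permutations of $v$. Let $w_{[1]}\ge\dots\ge w_{[n]}$ be the ordered entries of $w$, and let $w_{[n+1]}:=0$. By the rearrangement inequality, this maximum at $v(X,S)$ equals

$$
\gamma\,X\bullet S-2\sum_{k=1}^n(w_{[k]}-w_{[k+1]})F_k(X,S)+\eta .
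$$

It is convex on $\mathcal F^0$ by (2.1) and Lemma 2.4. A supremum of convex functions is convex, and the proof is complete. □

Applying the theorem to indicator functions, we obtain all universally convex neighborhoods.

**Corollary 3.4.** *A shape is universally convex if and only if it is an intersection of sets*

$$
\{v\in\mathbb R^n_{++}:\ \gamma\|v\|^2-2w^Tv+\eta\le0\},\qquad w\ge0. \tag{3.4}
$$

*Proof.* If the indicator of $\Omega$ is a supremum of functions (3.2), then $\Omega$ is the set where all of them are nonpositive. Conversely, the indicator of an intersection of sets (3.4) is the supremum of all nonnegative multiples of the defining functions. □

For $\gamma>0$, the set (3.4) is a ball $\|v-c\|\le\tau$ with center $c\ge0$, which is a weighted form of the neighborhood in [14]. The other cases are half-spaces and exteriors of balls with nonpositive center.

It is essential that $\mu$ is fixed. If a set (3.4) contains an open ray issuing from the origin, then $\gamma\le0$ and $\eta\le0$, so it is the whole orthant. Thus no scale-invariant shape other than $\mathbb R^n_{++}$ is universally convex.

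### 3.3. A second-order test

Let $(\Delta x,\Delta s)$ be a feasible direction at a strictly feasible pair $(x,s)$ of an LO problem. Define

$$
d_x:=\frac{v\Delta x}{x},\qquad d_s:=\frac{v\Delta s}{s},\qquad p:=\frac{d_x+d_s}2,\qquad q:=\frac{d_x-d_s}2 .
$$

The relation $\Delta x^T\Delta s=0$ becomes $\|p\|=\|q\|$, and so $p\neq0$ for a nonzero direction. Conversely, by Lemma 2.5 with $x=s=v$, every triple $(v,p,q)$ with $v>0$ and $\|p\|=\|q\|$ occurs in some problem. After a step of length $\alpha$, the scaled vector is

$$
v(\alpha)=\sqrt{(v+\alpha p)^2-\alpha^2q^2}=v+\alpha p-\frac{\alpha^2q^2}{2v}+O(\alpha^3). \tag{3.5}
$$

Hence, for $\Psi$ of class $C^2$, the function $f(\alpha):=\Psi(v(\alpha))$ satisfies

$$
f'(0)=\nabla\Psi(v)^Tp,\qquad f''(0)=p^T\nabla^2\Psi(v)p-\sum_i\frac{\partial_i\Psi(v)}{v_i}\,q_i^2 . \tag{3.6}
$$

For given $p$, the smallest value of $f''(0)$ is attained at $q=\|p\|e_i$ for some $i$. Theorem 3.3 therefore gives the following test, which involves neither $X$, $S$ nor the problem data.

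**Corollary 3.5.** *A proximity measure of class $C^2$ is universally convex if and only if*

$$
\nabla^2\Psi(v)\succeq\Big(\max_i\frac{\partial_i\Psi(v)}{v_i}\Big)I\qquad\text{for all }v\in\mathbb R^n_{++}.
$$

## 4. Analysis of known proximity measures

In this section, we apply the characterization to kernel functions, to the Frobenius neighborhood and to large updates.

### 4.1. Kernel functions

In LO, the search direction of a kernel function is the unique feasible direction with $d_x+d_s=-\nabla\Psi(v)$.

**Theorem 4.1.** *Let $\psi$ be a kernel function and $n\ge2$. The following statements are equivalent.*

*(a) The proximity measure $\Psi$ of $\psi$ is universally convex.*

*(b) $\psi''(t_1)\ge\psi'(t_2)/t_2$ for all $t_1,t_2>0$.*

*(c) $\psi(t)=\frac\gamma2t^2+g(t)$, where $\gamma>0$ and $g$ is convex and nonincreasing.*

*If they hold, then $\psi'(t)/t\to\gamma$ as $t\to\infty$, and $\psi(t)\ge\frac\gamma2(t-1)^2$ for all $t>0$.*

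*If they fail, then for every $n\ge3$ some sublevel set of $\Psi$ is not universally convex. Moreover, for all large $n$, there is an LO problem in which $\Psi$ is not convex along its own search direction at some point of $\mathcal F^0$.*

*Proof.* Corollary 3.5 reads $\min_i\psi''(v_i)\ge\max_i\psi'(v_i)/v_i$ for all $v$, which is (b). Statement (b) says that some $\gamma$ satisfies

$$
\psi''(t)\ge\gamma\ge\psi'(t)/t,\qquad t>0 .
$$

Here $\gamma>0$, because $\psi'(2)>0$. This is (c). Integrating $\psi''\ge\gamma$ from $1$ gives the lower bound on $\psi$. It also gives $\gamma(t-1)\le\psi'(t)\le\gamma t$ for $t\ge1$, and hence the limit.

Now suppose that $\psi''(t_1)<\psi'(t_2)/t_2$. By continuity, we may assume that $t_1\ne1$. For $n\ge3$, take

$$
v=(t_1,t_1,t_2,1,\dots,1),\qquad p=e_1-e_2,\qquad q=\sqrt2\,e_3 .
$$

By (3.6), $f'(0)=0$ and $f''(0)<0$. Thus $f$ has a strict local maximum at $0$, and some sublevel set is not convex.

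Finally, take $v=(t_1,\dots,t_1,t_2)$, $p=-\frac12\nabla\Psi(v)$ and $q=\|p\|e_n$. This is the search direction of $\psi$ in the resulting problem. Since $\psi'(t_1)\neq0$, we obtain from (3.6) that

$$
\frac{f''(0)}{\|p\|^2}\longrightarrow\psi''(t_1)-\frac{\psi'(t_2)}{t_2}<0\qquad(n\to\infty).
$$

This completes the proof. □

The kernel function $\frac12(t-1)^2$ of [14] satisfies (c) with $\gamma=1$ and $g(t)=\frac12-t$. By the theorem, it lies below every other kernel function satisfying (c) with $\gamma=1$.

Condition (c) also holds for every kernel function that is the sum of $\frac12(t^2-1)$ and a convex decreasing barrier term. This covers the logarithmic kernel function and $\frac12(t-t^{-1})^2$, which gives the measure of [8]. For all these functions, the exact line search in SDO is a convex problem. On the other hand, (c) fails whenever the growth is not quadratic, for example for the linearly growing kernel function of Wang *et al.* [17].

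### 4.2. The Frobenius neighborhood

We now consider

$$
\Psi(v):=\|v^2-e\|^2=\|I-V^2\|_F^2 .
$$

With $r:=v^2-e$, formula (3.6) becomes

$$
f'(0)=4\sum_ir_iv_ip_i,\qquad f''(0)=4\sum_i(2+3r_i)p_i^2-4\sum_ir_iq_i^2 . \tag{4.1}
$$

The following lemma excludes local maxima of $f$ below the level $8/11$.

**Lemma 4.2.** *If $\|r\|^2<8/11$, $\|p\|=\|q\|\ne0$ and $f'(0)=0$, then $f''(0)>0$.*

*Proof.* Let $\rho:=\max\{0,r_1,\dots,r_n\}<1$ and $\sigma:=(2-\rho)/3\in(\frac13,\frac23]$. Since $\sum_ir_iq_i^2\le\rho\|p\|^2$, it suffices to prove that

$$
\sum_i(r_i+\sigma)p_i^2>0. \tag{4.2}
$$

We may assume that $r_1=-a$ is the smallest entry of $r$, and that $a\ge\sigma$, since otherwise (4.2) is obvious. Note that $a<1$. Define $\omega\ge0$ by $\omega^2:=\|r\|^2-a^2-\rho^2$. From the identity

$$
2\sigma^2+\rho^2=\tfrac8{11}+\tfrac{11}9\big(\rho-\tfrac4{11}\big)^2,
$$

we obtain

$$
a^2+\omega^2<\tfrac8{11}-\rho^2\le2\sigma^2. \tag{4.3}
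$$

In particular, $\omega<\sigma\le a$. Apart from $r_1$ and, when $\rho>0$, one entry equal to $\rho$, the entries of $r$ have squares summing to $\omega^2$. Hence $r_i\ge-\omega>-\sigma$ for $i\ge2$.

The function $(1+t)/(t+\sigma)$ decreases for $t>-\sigma$ and equals $3/2$ at $t=\rho$. Therefore,

$$
\Gamma:=\sum_{i\ge2}\frac{r_i^2(1+r_i)}{r_i+\sigma}\le\frac32\rho^2+\frac{\omega^2(1-\omega)}{\sigma-\omega}. \tag{4.4}
$$

Put $E:=\sum_{i\ge2}(r_i+\sigma)p_i^2$. The equation $f'(0)=0$ and the Cauchy–Schwarz inequality give $a^2(1-a)p_1^2\le\Gamma E$. Since $p\ne0$, it follows that $E>0$. The sum in (4.2) equals $E-(a-\sigma)p_1^2$, so it remains to show that $(a-\sigma)\Gamma<a^2(1-a)$. Multiplying by $a+\sigma$, we write this as

$$
(a^2-\sigma^2)\Gamma<K(a),\qquad K(t):=t^2(1-t)(t+\sigma)=\sigma t^2+(1-\sigma)t^3-t^4. \tag{4.5}
$$

By (4.3), the number $a^2-\sigma^2$ is less than both $\sigma^2-\omega^2$ and $\frac12(a^2-\omega^2)$. Thus (4.4) yields

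$$
(a^2-\sigma^2)\Gamma\le\tfrac34\rho^2(a^2-\omega^2)+K(\omega). \tag{4.6}
$$

On the other hand, $(a^3-\omega^3)/(a^2-\omega^2)\ge a\ge\sigma$. Using (4.3) again, we get

$$
\begin{aligned}
\frac{K(a)-K(\omega)}{a^2-\omega^2}-\frac34\rho^2
&>\sigma+(1-\sigma)\sigma-\frac8{11}+\frac14\rho^2\\
&=\frac5{36}\Big(\rho-\frac45\Big)^2+\frac4{55}>0 .
\end{aligned}
$$

Combining this with (4.6) proves (4.5), and hence the lemma. □

To pass from this local statement to convexity, we use the theorem on weighted centers: for an LO problem with $\mathcal F^0\ne\emptyset$, the map $(x,s)\mapsto xs$ is a homeomorphism of $\mathcal F^0$ onto $\mathbb R^n_{++}$ (see [6], Chap. 4).

**Theorem 4.3.** *Let $n\ge3$ and $\beta>0$. The neighborhood*

$$
\{(X,S)\in\mathcal F^0:\ \|I-V^2\|_F\le\beta\}
$$

*is convex for every SDO problem of order $n$ if and only if $\beta\le\sqrt{8/11}$. If the constraint $X\bullet S=n\mu$ is added, the resulting set is convex for all problems of all orders $n\ge3$ under exactly the same condition.*

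*Proof.* For sufficiency, Theorem 3.3 allows us to consider only LO problems. First let $\beta^2<8/11$, and let $U$ be the subset of $\mathcal F^0$ on which $\Psi<\beta^2$. It is homeomorphic to an open ball, and so it is connected.

Let $G\subseteq U\times U$ consist of the pairs of points whose joining segment lies in $U$. This set is nonempty and open. If a pair in $U\times U$ is a limit of pairs in $G$, then $\Psi\le\beta^2$ on its segment. Equality could occur only at an interior point of a nontrivial segment, where $f'=0$ and $f''\le0$. Lemma 4.2 rules this out. Hence $G$ is also closed, so $G=U\times U$ and $U$ is convex.

Taking an increasing union, we see that $U$ is convex for $\beta^2=8/11$ as well. By the homeomorphism, the set $\{\Psi\le\beta^2\}$ is the closure of $U$ in $\mathcal F^0$, and therefore it is convex. By (2.1), the constraint $X\bullet S=n\mu$ is affine and preserves convexity.

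For necessity, let $\beta^2>8/11$. Take

$$
r=\big(-\tfrac6{11},-\tfrac6{11},\rho,0,\dots,0\big),\qquad p=e_1-e_2,\qquad q=\sqrt2\,e_3,
$$

where $\rho>4/11$ is chosen so that $\|r\|=\beta$. By (4.1),

$$
f'(0)=0,\qquad f''(0)=8\big(\tfrac4{11}-\rho\big)<0 .
$$

Fix a small $\alpha>0$ with $f(\pm\alpha)<f(0)=\beta^2$. After a slight increase of $\rho$, we have $f(\pm\alpha)<\beta^2<f(0)$, so the neighborhood is not convex.

For the last assertion, replace the $n-3$ zeros in $r$ by $(\frac{12}{11}-\rho)/(n-3)$. Then $\|v\|^2=n$ and $v^Tp=0$, so by (3.5) the gap equals $n$ along the whole line. The function $f$ changes by a constant of order $1/n$, and the strict inequalities persist for large $n$. □

### 4.3. Large updates

After the update $\mu\leftarrow(1-\theta)\mu$, the new center has scaled vector $e$, while the old center has scaled vector $Re$ with $R:=(1-\theta)^{-1/2}$. We determine what a universally convex neighborhood must contain if it contains both.

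**Theorem 4.4.** *Let $n\ge2$ and $0<\theta<1$. The smallest universally convex shape containing $e$ and $Re$ is the intersection of $n$ balls*

$$
\Omega_R:=\Big\{v\in\mathbb R^n_{++}:\ \frac{\|v\|^2}n-(1+R)v_i+R\le0,\ \ i=1,\dots,n\Big\}.
$$

*Moreover,*

$$
\max_{v\in\Omega_R}\frac{\max_iv_i^2}{\min_iv_i^2}=1+\frac{n(R-1)^2}{4R}\ge1+\frac{n\theta^2}{16}. \tag{4.7}
$$

*Proof.* The shape $\Omega_R$ contains $e$ and $Re$, and it is universally convex by Corollary 3.4. For $v\in\Omega_R$, put $\ell:=(R+\|v\|^2/n)/(1+R)$. Then

$$
v\ge\ell e,\qquad\|v\|^2=n\big((1+R)\ell-R\big).
$$

The inequality $n\ell^2\le\|v\|^2$ forces $1\le\ell\le R$. Writing $\ell=1-\alpha+\alpha R$, we find that $\|v\|^2=(1-\alpha)n+\alpha nR^2$. If $\alpha\in\{0,1\}$, then $v$ is $e$ or $Re$. Otherwise, Lemma 3.1 shows that $v$ belongs to every universally convex shape containing these two points. This proves the first claim.

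Next, we have

$$
\max_iv_i^2\le\|v\|^2-(n-1)\ell^2=\ell^2+n(\ell-1)(R-\ell).
$$

Equality holds when $n-1$ entries of $v$ equal $\ell$, and $\Omega_R$ contains such a point for each $\ell\in[1,R]$. The maximum of $(\ell-1)(R-\ell)/\ell^2$ is $(R-1)^2/(4R)$, attained at $\ell=2R/(1+R)$. Finally, this number equals $\sinh^2(\frac12\log R)$, and $\log R\ge\theta/2$. □

The ratio in (4.7) is $\lambda_{\max}(XS)/\lambda_{\min}(XS)$. Hence a universally convex neighborhood on which this ratio is at most $\kappa$ can contain two consecutive centers only if

$$
\theta\le4\sqrt{(\kappa-1)/n}.
$$

For $\kappa$ independent of $n$, only updates of the short-step order $1/\sqrt n$ are possible.

## 5. Concluding remarks

We have characterized the proximity measures and neighborhoods that are convex, at a fixed barrier parameter, for all SDO problems of a given order. The answer is the same as for LO problems with a single constraint. It is generated by the functions (3.2), which are weighted and rescaled forms of $\|I-V\|_F^2$ when $\gamma>0$. The measures of [8] and [14] give convex neighborhoods of every radius. The measure of [10, 19] does so for all problems of order $n\ge3$ only up to the radius $\sqrt{8/11}$.

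These results are structural, and we do not claim a new iteration bound. They do identify when the choice of step lengths, or of a combination of several directions, is always a convex problem. For the measure of [14] it is even an SDO problem, since the trace in (1.1) is the maximum of $\mathrm{Tr}(Z)$ subject to $\begin{pmatrix}X&Z\\Z^T&S\end{pmatrix}\succeq0$, see [18].
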